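# A Short Convergence Proof for the Hybrid Projection-Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Solodov and Svaiter for their hybrid projection-proximal point algorithm. The setting is theirs: a maximal monotone operator on a real Hilbert space with at least one zero, and a fixed relative tolerance smaller than one. All assertions follow from one descent inequality and one passage to the limit, without case distinctions or properties of projections. The same inequality gives a linear rate when the regularization parameters $\mu_i$ are bounded and an error bound holds. A separate argument strengthens the theorem: the whole sequence converges weakly to a zero whenever $\sum\mu_i^{-2}=\infty$.

*Keywords:* Maximal monotone operators, proximal point methods, relative errors, weak convergence

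*2020 Mathematics Subject Classification:* 47H05, 47J25, 90C25

## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$. Our subject is the inclusion

$$0\in T(x), \tag{1.1}$$

whose solution set $S$ is assumed throughout to be nonempty.

The proximal point method [6, 10] moves from $x^i$ to the solution $y$ of $0\in T(y)+\mu_i(y-x^i)$, where $\mu_i>0$. Rockafellar [10] allowed these subproblems to be solved inexactly, with summable tolerances. Solodov and Svaiter [11] showed that a fixed relative tolerance suffices if the approximate solution is used to define a hyperplane, onto which $x^i$ is then projected. Their method is the following.

**Algorithm 1.1.** *Fix $x^0\in\mathcal H$ and $\sigma\in[0,1)$. At iteration $i$, select $\mu_i>0$ and a pair $(y^i,v^i)$ with*

$$v^i\in T(y^i),\qquad \|v^i+\mu_i(y^i-x^i)\|\le\sigma\max\{\|v^i\|,\ \mu_i\|y^i-x^i\|\}. \tag{1.2}$$

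*If $v^i=0$ or $y^i=x^i$, terminate. If not, set*

$$x^{i+1}=x^i-t_iv^i,\qquad t_i:=\frac{\langle v^i,x^i-y^i\rangle}{\|v^i\|^2}. \tag{1.3}$$

The main result about this method is [11, Theorem 2.2]. Its proof starts from a lemma on projections and treats the two terms of the maximum in (1.2) separately. It does so three times: to prove separation, to estimate $x^i-y^i$, and to estimate $v^i$. This leads to two descent inequalities with different constants. The division into cases is still present in a recent version of the method on manifolds [4].

Better estimates were found later. The closest to ours is that of Solodov and Svaiter [13]. In analyzing a strongly convergent variant, they bounded the distance from $x^i$ to the hyperplane from below by $(1-\sigma)r_i$, where

$$r_i:=\max\{\|v^i\|/\mu_i,\ \|x^i-y^i\|\}. \tag{1.4}$$

Their argument also considers two cases. Related estimates for a more general error criterion appear in [14] and [1, Lemma 2.4]. General frameworks for methods of this kind are developed in [3, 5, 15]. The shortest proof of the full theorem that we can assemble from this literature combines the bound of [13] with the projection inequality and Opial's argument [8].

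Our proof rests on the symmetry of (1.2). After division by $\mu_i$, the criterion says that the vectors $v^i/\mu_i$ and $x^i-y^i$ differ by at most $\sigma r_i$. The maximum can then be carried intact through the Cauchy-Schwarz inequality, and the bound of [13] takes one line. Expanding a square gives $\sum r_i^2<\infty$, and a single limit argument covers both of the hypotheses on $\{\mu_i\}$ considered in [11]. Beyond the definitions and inner product algebra, we need only the weak sequential compactness of closed balls.

The outline, monotonicity of the distances to solutions followed by Opial's argument, is classical. The proof is much shorter than the one in [11]. The saving over the assembled proof is more modest: we remove the remaining case distinction and the use of projection theory.

We also prove a stronger statement. Under the condition

$$\sum_{i=0}^\infty\mu_i^{-2}=\infty, \tag{1.5}$$

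the exact proximal point method converges weakly to a solution, by a theorem of Brézis and Lions [2]. For Algorithm 1.1, [11] derives from (1.5) that some weak accumulation point is a solution. It obtains convergence of the whole sequence when, in addition, $\{\mu_i\}$ is bounded or $\mathcal H$ is finite-dimensional. Theorem 2.6 shows that neither addition is needed. We have not seen this result in the literature, and the short proof does not depend on it.

The familiar rotation example (cf. [2]) shows that (1.5) cannot be weakened for general $T$. Let $T$ be the rotation of $\mathbb R^2$ through a right angle, so that $S=\{0\}$, and let $x^0\ne0$. Exact proximal steps satisfy (1.2) for every $\sigma$, and they give $x^{i+1}=y^i$ and

$$\|x^{i+1}\|^2=\frac{\|x^i\|^2}{1+\mu_i^{-2}}.$$

These iterates tend to zero if and only if (1.5) holds.

## 2. Convergence Analysis

The tolerance criterion enters the analysis only through the next inequality, which is the estimate of [13] in symmetric form.

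**Lemma 2.1.** *Let $a,b\in\mathcal H$ and $r=\max\{\|a\|,\|b\|\}$. If $\|a-b\|\le\sigma r$, then $\langle a,b\rangle\ge(1-\sigma)r^2$.*

**Proof.** We have

$$r^2-\langle a,b\rangle=\max\{\langle a,a-b\rangle,\ \langle b,b-a\rangle\}\le r\|a-b\|\le\sigma r^2. \qquad\square$$

By (1.2), the lemma applies to $a=v^i/\mu_i$ and $b=x^i-y^i$, so

$$\langle v^i/\mu_i,\ x^i-y^i\rangle\ge(1-\sigma)r_i^2. \tag{2.1}$$

If the algorithm terminates at iteration $i$, the left-hand side vanishes. Then $r_i=0$, so $v^i=0$ and $x^i=y^i\in S$. In what follows we therefore consider infinite sequences.

The global convergence theorem of [11] can now be proved in full.

**Theorem 2.2.** *Assume $S\neq\emptyset$, and let $\{x^i\}$, $\{y^i\}$, $\{v^i\}$ be produced by* Algorithm 1.1.

(i) *The iterates $x^i$ are bounded, and $\|x^i-y^i\|\to0$.*

(ii) *If $\sum\mu_i^{-2}=\infty$, then along some infinite index set $I$ we have $\|v^i\|\to0$ and $x^i$ converges weakly to a point of $S$.*

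(iii) *If $\sup_i\mu_i<\infty$, then $\|v^i\|\to0$ and the whole sequence $\{x^i\}$ converges weakly to a point of $S$.*

**Proof.** Dividing (2.1) by $\|v^i\|/\mu_i\le r_i$ gives $t_i\|v^i\|\ge(1-\sigma)r_i>0$. For $z\in S$, monotonicity gives $\langle v^i,x^i-z\rangle\ge\langle v^i,x^i-y^i\rangle=t_i\|v^i\|^2$. Hence

$$\begin{aligned}
\|x^i-z\|^2-\|x^{i+1}-z\|^2&=2t_i\langle v^i,x^i-z\rangle-t_i^2\|v^i\|^2\\
&\ge t_i^2\|v^i\|^2\ \ge\ (1-\sigma)^2r_i^2.
\end{aligned} \tag{2.2}$$

Thus $\{\|x^i-z\|\}$ converges for every $z\in S$, and $\sum r_i^2<\infty$. By (1.4), this proves (i) and shows that $\sum\mu_i^{-2}\|v^i\|^2<\infty$. Under the hypothesis of (ii), therefore, $\|v^i\|\to0$ along some infinite set $I$. Under that of (iii), the same holds with $I$ the set of all indices. It remains to show that the bounded sequence $\{x^i\}_{i\in I}$ has only one weak accumulation point, and that this point lies in $S$.

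Let $u$ be the weak limit of a subsequence of $\{x^i\}_{i\in I}$. Along this subsequence, $y^i\to u$ weakly and $v^i\to0$ strongly. For any $p\in\mathcal H$ and $w\in T(p)$, the inequality $\langle w-v^i,p-y^i\rangle\ge0$ then yields $\langle w,p-u\rangle\ge0$. By maximality, $u\in S$. If $u'$ is another such limit, then $u'\in S$ as well, so

$$2\langle x^i,u-u'\rangle=\|x^i-u'\|^2-\|x^i-u\|^2+\|u\|^2-\|u'\|^2$$

converges. Its limit equals both $2\langle u,u-u'\rangle$ and $2\langle u',u-u'\rangle$, and hence $u=u'$. $\square$

**Remark 2.3.** Inequality (2.2) implies both descent inequalities of [11], whose constants carry the extra factors $(1+\sigma)^{-2}$ and $(1+\sigma)^{-4}$. The constant $(1-\sigma)^2$ is best possible. Indeed, let $T$ be the subdifferential of the absolute value on $\mathbb R$, and take $\mu_0=1$, $x^0=1-\sigma$, $y^0=0$, $v^0=1$. Then (1.2) holds, $r_0=1$, $x^1=0$, and there is equality throughout (2.2) for $z=0$.

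We turn to the rate of convergence. The following statement contains [11, Theorem 2.4]. It also contains [11, Remark 2.5], without the restriction to finite dimension.

**Theorem 2.4.** *In the setting of* Theorem 2.2, *let $\mu_i\le\bar\mu<\infty$ for all $i$. Assume that, for some $L,\delta>0$,*

$$\operatorname{dist}(y,S)\le L\|v\|\quad\text{whenever } v\in T(y) \text{ and } \|v\|\le\delta.$$

*Then, for all large $i$,*

$$\operatorname{dist}(x^{i+1},S)^2\le\left(1-\frac{(1-\sigma)^2}{(1+L\bar\mu)^2}\right)\operatorname{dist}(x^i,S)^2. \tag{2.3}$$

*The iterates converge strongly to a solution at an R-linear rate, and at a Q-linear rate if $S$ is a singleton.*

**Proof.** By Theorem 2.2(iii), $\|v^i\|\le\delta$ for large $i$. For such $i$,

$$\operatorname{dist}(x^i,S)\le\|x^i-y^i\|+L\|v^i\|\le(1+L\bar\mu)r_i.$$

By (2.2), $\operatorname{dist}(x^{i+1},S)^2\le\operatorname{dist}(x^i,S)^2-(1-\sigma)^2r_i^2$. Together these give (2.3), which is Q-linear convergence if $S$ is a singleton.

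In general, let $u\in S$ be the weak limit of $\{x^i\}$. For $z\in S$, (2.2) and weak lower semicontinuity of the norm give $\|u-z\|\le\|x^i-z\|$. Hence $\|x^i-u\|\le2\operatorname{dist}(x^i,S)$, as in [11, Remark 2.5], and the R-linear rate follows. $\square$

Our last goal is to extend the weak convergence in Theorem 2.2(ii) to the whole sequence. For the exact method, the argument of Brézis and Lions [2] uses the fact that the norms $\|v^i\|$ are nonincreasing. We apply this fact to exact proximal sequences started at late iterations of Algorithm 1.1. Such restarts are a standard way to handle summable errors (see [9]). Here we know only that the errors are square summable, but the next lemma shows that this is enough. For $w=0$, its proof reduces to the basic identity of the hybrid extragradient method ([12]; see also [15, Lemma 2.9]).

**Lemma 2.5.** *Let $v\in T(y)$, $w\in T(p)$, $t>0$ and $x\in\mathcal H$. Put $x^+=x-tv$ and $q=p+tw$. Then*

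$$\|x^+-p\|^2\le\|x-q\|^2+\|x^+-y\|^2.$$

**Proof.** Let $g=t(v-w)$. Since $x-q=(x^+-p)+g$,

$$\|x-q\|^2+\|x^+-y\|^2-\|x^+-p\|^2=\|x^+-y+g\|^2+2\langle g,y-p\rangle.$$

The right-hand side is nonnegative by monotonicity. $\square$

We shall also use Minty's theorem [7]: if $T$ is maximal monotone, then for every $q\in\mathcal H$ and $t>0$ there exist $p\in\mathcal H$ and $w\in T(p)$ with $p+tw=q$.

**Theorem 2.6.** *Assume $S\ne\emptyset$, and let $\{x^i\}$ be produced by* Algorithm 1.1 *with $\sum\mu_i^{-2}=\infty$. Then $\{x^i\}$ converges weakly to a point of $S$.*

**Proof.** By (1.3), $x^{i+1}-y^i$ is the component of $x^i-y^i$ orthogonal to $v^i$. Therefore

$$\|x^{i+1}-y^i\|\le r_i. \tag{2.4}$$

Fix an index $n$, and put $p^{n+1}=y^n$ and $w^{n+1}=v^n$. Since every $t_i$ is positive, Minty's theorem lets us define successively, for $i>n$,

$$w^{i+1}\in T(p^{i+1}),\qquad p^{i+1}+t_iw^{i+1}=p^i.$$

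By monotonicity,

$$0\le\langle w^i-w^{i+1},p^i-p^{i+1}\rangle=t_i\langle w^i-w^{i+1},w^{i+1}\rangle,$$

so $\|w^{i+1}\|\le\|w^i\|$. By Lemma 2.5 and (2.4),

$$\|x^{i+1}-p^{i+1}\|^2\le\|x^i-p^i\|^2+r_i^2.$$

Moreover, $\|x^{n+1}-p^{n+1}\|\le r_n$ by (2.4). Induction now gives

$$\|w^i\|\le\|v^n\|,\qquad \|x^i-p^i\|^2\le\sum_{j=n}^\infty r_j^2\qquad\text{for all } i>n. \tag{2.5}$$

Let $I$ be the index set of Theorem 2.2(ii). For each $i>\min I$, perform this construction with $n$ the largest element of $I$ smaller than $i$, and denote the resulting pair $(p^i,w^i)$ by $(\hat y^i,\hat v^i)$. As $i\to\infty$, this $n$ tends to infinity within $I$. Since $\sum r_j^2<\infty$, (2.5) shows that, along the whole sequence,

$$\hat v^i\in T(\hat y^i),\qquad\|\hat v^i\|\to0,\qquad\|x^i-\hat y^i\|\to0.$$

These are the only properties of $(y^i,v^i)$ used in the last paragraph of the proof of Theorem 2.2. Applied to $(\hat y^i,\hat v^i)$, that paragraph shows that the bounded sequence $\{x^i\}$ has exactly one weak accumulation point, and that it belongs to $S$. $\square$

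## 3. Concluding Remarks

The convergence results of [11] all follow from the single inequality (2.2), in which progress is measured by the same maximum that defines the tolerance. Summing this inequality leads to global convergence, and combining it with an error bound gives the linear rate.

Theorem 2.6 and the example of Section 1 identify the admissible parameters exactly. For any fixed $\sigma\in[0,1)$, a sequence $\{\mu_i\}$ guarantees weak convergence to a solution, for every maximal monotone operator with a zero and every infinite run of Algorithm 1.1, if and only if $\sum\mu_i^{-2}=\infty$.

Lemma 2.5 does not depend on the stepsize rule (1.3). It may therefore also help to relax the parameter assumptions of other relative error methods, such as those of [5, 12, 14].

## References

[1] M. Marques Alves, J. E. Navarro Caballero, M. Geremia, R. T. Marcavillaca: A strongly convergent inertial inexact proximal-point algorithm for monotone inclusions with applications to variational inequalities, arXiv:2407.03485 (2024).

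[2] H. Brézis, P.-L. Lions: Produits infinis de résolvantes, Israel Journal of Mathematics 29 (1978) 329–345.

[3] P. L. Combettes: The geometry of monotone operator splitting methods, Acta Numerica 33 (2024) 487–632.

[4] R. Díaz Millán, O. P. Ferreira, M. S. Louzeiro, J. Ugon: A Busemann hybrid projection-proximal point algorithm for optimization problems on Hadamard manifolds, arXiv:2603.00005 (2026).

[5] R. T. Marcavillaca, F. Roldán: Inexact warped resolvent iterations, arXiv:2606.15426 (2026).

[6] B. Martinet: Régularisation d'inéquations variationnelles par approximations successives, Revue Française d'Informatique et de Recherche Opérationnelle 4 (1970) 154–159.

[7] G. J. Minty: Monotone (nonlinear) operators in Hilbert space, Duke Mathematical Journal 29 (1962) 341–346.

[8] Z. Opial: Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bulletin of the American Mathematical Society 73 (1967) 591–597.

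[9] J. Peypouquet, S. Sorin: Evolution equations for maximal monotone operators: Asymptotic analysis in continuous and discrete time, Journal of Convex Analysis 17 (2010) 1113–1163.

[10] R. T. Rockafellar: Monotone operators and the proximal point algorithm, SIAM Journal on Control and Optimization 14 (1976) 877–898.

[11] M. V. Solodov, B. F. Svaiter: A hybrid projection-proximal point algorithm, Journal of Convex Analysis 6 (1999) 59–70.

[12] M. V. Solodov, B. F. Svaiter: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Analysis 7 (1999) 323–345.

[13] M. V. Solodov, B. F. Svaiter: Forcing strong convergence of proximal point iterations in a Hilbert space, Mathematical Programming 87 (2000) 189–202.

[14] M. V. Solodov, B. F. Svaiter: A unified framework for some inexact proximal point algorithms, Numerical Functional Analysis and Optimization 22 (2001) 1013–1035.

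[15] B. F. Svaiter: A class of Fejér convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method, arXiv:1204.1353 (2012).
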